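\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\goal}{\sqsubseteq^{?}}
\newcommand{\Conj}{\mathop{\sqcap}\limits}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{Unification in the description logic \flbot{}\\ modulo TBoxes of finite conjunction depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \flbot{} has conjunction, value restrictions, top and bottom. Morawska and Marzec showed that its unification problem without background axioms is in ExpTime. We prove the same bound modulo every TBox whose axioms have no conjunction on the left-hand side. Such a TBox may be cyclic and may use value restrictions and bottom on both sides. More generally, we decide unification modulo TBoxes of finite \emph{conjunction depth}, in which no axiom with a conjunction on the left leads to bottom or to a recursion through a value restriction. The problem is ExpTime-complete under each fixed bound on this depth, and 2ExpTime-complete if the depth is only required to be finite. The same results hold for \flo.
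\end{abstract}

\section{Introduction}

Description Logics (DLs) are languages for writing ontologies. Concepts are built from concept names and role names with the constructors of the chosen logic. What is known about these concepts is recorded in a TBox, a finite set of subsumption axioms.

Unification was introduced to DLs in \cite{BN} as a way to find concepts that are written differently but are meant to be the same. Some names are treated as variables, and one looks for definitions of them that make the given concepts equivalent. The answer depends on the TBox. Take the concepts
\[
\texttt{Familial}\sqcap\forall\texttt{subtype}.\texttt{Disease}
\qquad\text{and}\qquad
\texttt{Hereditary}\sqcap\texttt{Rare},
\]
where \texttt{Familial} is the only variable. On their own they have no unifier. Suppose, however, that the ontology contains the cyclic axiom
\[
\texttt{Hereditary}\sqsubseteq\texttt{Disease}\sqcap\forall\texttt{subtype}.\texttt{Hereditary}.
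\]
Then the definition $\texttt{Familial}:=\texttt{Hereditary}\sqcap\texttt{Rare}$ unifies them.

For \flo, which has conjunction, value restrictions and top, unification without a TBox is ExpTime-complete \cite{BN}. Baader and K\"usters treated the extensions of \flo{} by regular role expressions, with and without bottom \cite{BK01,BK02}. Their unifiers may contain infinite regular sets of value restrictions. In \flbot, which adds only bottom to \flo, these sets must be finite, and this case remained unsolved much longer. Baader and Fern\'andez Gil proved it ExpTime-hard \cite{BF}, and Morawska and Marzec gave an exponential-time algorithm \cite{MM}.

Less is known in the presence of a TBox. Morawska showed that unification in \flo{} is ExpTime-complete modulo \emph{flat} TBoxes, which contain no value restrictions \cite{M20}. Matching, where one side has no variables, is ExpTime-complete modulo general \flo{} TBoxes \cite{BFM}. Morawska and Kost reduced unification in \flbot{} to unification in \flo{} modulo a particular cyclic TBox, without solving the latter problem \cite{MK}.

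We give an algorithm for a class of TBoxes that contains the empty TBox, all flat \flo{} TBoxes, and all \flbot{} TBoxes without conjunction on the left-hand side. For these three kinds it runs in exponential time, so it generalizes both \cite{MM} and \cite{M20}. It uses neither result. The class is defined by a syntactic parameter, the \emph{conjunction depth}, which counts the value restrictions that can be met after an axiom with a conjunction on the left has been used. We show that unification is ExpTime-complete under any fixed bound on this parameter and 2ExpTime-complete when it is finite but not bounded. TBoxes of infinite conjunction depth, such as those containing $A\sqcap B\sqsubseteq\bot$, are not covered.

The algorithm solves a pushdown game. Such games were used for subsumption in these logics in \cite{Hof,HMP}. For unification there are two further difficulties. The goal changes a string of roles at its left end, while the TBox changes it at its right end. Moreover, a unifier must be finite. We handle both by letting the changes at the right end lag one block behind those at the left end. The idea of a lag of one block comes from the theory of delay games \cite{HKT,KZ}.

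Sections~\ref{s:logic} and~\ref{s:problem} define the logic and the problem and state the main theorem. Sections~\ref{s:overview}--\ref{s:solve} describe the algorithm. Its complexity, soundness and completeness are established in Sections~\ref{s:time}, \ref{s:sound} and~\ref{s:complete}. Section~\ref{s:lower} contains the lower bounds, and Section~\ref{s:end} some closing remarks.

\section{The description logic \flbot{} with TBoxes}\label{s:logic}

Let $\mathbf C$ be a finite set of concept names, called constants, and $\R$ a finite non-empty set of role names. Ground \flbot{} concepts are given by
\[
C::=A\mid\top\mid\bot\mid C\sqcap C\mid\forall r.C\qquad(A\in\mathbf C,\ r\in\R).
\]
Those without $\bot$ are the \flo{} concepts. An interpretation $I$ has a non-empty domain $\Delta^I$, and maps constants to subsets of it and role names to binary relations on it. It reads $\top$ as $\Delta^I$, $\bot$ as $\emptyset$, $\sqcap$ as intersection, and $\forall r.C$ as the set of elements all of whose $r$-successors are in $C^I$. A \emph{TBox} $\T$ is a finite set of axioms $C\sqsubseteq D$ between ground concepts. Its models are the interpretations in which $C^I\subseteq D^I$ for each axiom. We write $C\sqsubseteq_\T D$ if $C^I\subseteq D^I$ in every model of $\T$.

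We put $\N=\mathbf C\cup\{\top,\bot\}$ and call all elements of $\N$ \emph{names}. For $w=r_1\dots r_k\in\R^*$ and $A\in\N$, the \emph{particle} $\forall r_1.\cdots\forall r_k.A$ is written as the word $wA$. It \emph{ends in} $A$, and its \emph{length} is $|wA|=|w|$. Value restrictions distribute over conjunction, so every concept can be turned in polynomial time into a conjunction of particles. We identify it with the set of these particles, and write $uS=\{up\mid p\in S\}$.

After splitting right-hand sides and dropping particles that end in $\top$, every axiom has the form
\[
p_1\sqcap\dots\sqcap p_k\sqsubseteq p\qquad(k\ge1),
\]
where an empty left-hand side is written as the particle $\top$. The axiom is \emph{conjunctive} if $k\ge2$. We then add to every TBox the valid \emph{built-in axioms}
\[
\bot\sqsubseteq A,\qquad \bot\sqsubseteq r\bot,\qquad \top\sqsubseteq r\top\qquad(A\in\N,\ r\in\R).
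\]
This treatment of $\bot$ follows \cite{MK,HMP}.

To \emph{apply} the axiom $p_1\sqcap\dots\sqcap p_k\sqsubseteq p$ \emph{under} a word $w\in\R^*$ is to derive $wp$ from the premises $wp_1,\dots,wp_k$. Let $\cl(S)$ be the closure of a set $S$ of particles under all such applications. The next lemma adapts the least functional models of \cite{BFP}.

\begin{lemma}[Characterization of subsumption]\label{l:char}
For ground concepts, $C\sqsubseteq_\T D$ if and only if $D\subseteq\cl(C\cup\{\top\})$.
\end{lemma}

\begin{proof}
Applications are sound, because value restrictions are monotone and distribute over conjunction. For the other direction let $K=\cl(C\cup\{\top\})$. By the built-in axioms, $K$ contains every $w\top$, and $w\bot\in K$ implies $wp\in K$ for all particles $p$. If $\bot\in K$ we are done. Otherwise define
\[
\Delta^I=\{w\mid w\bot\notin K\},\quad r^I=\{(w,wr)\mid wr\in\Delta^I\},\quad A^I=\{w\in\Delta^I\mid wA\in K\}.
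\]
The domain is prefix-closed and contains $\varepsilon$. For $w\in\Delta^I$ and a particle $vA$ we have $w\in(vA)^I$ iff $wvA\in K$. Indeed, if $wv\notin\Delta^I$ then both statements hold, and otherwise both say that $wv\in A^I$. Hence $I$ is a model of $\T$ with $\varepsilon\in C^I$. If $C\sqsubseteq_\T D$, then $\varepsilon\in D^I$, that is, $D\subseteq K$.
\end{proof}

\section{Unification problem}\label{s:problem}

Concepts in a goal may also contain \emph{variables}, which are further concept names that do not occur in the TBox. A substitution $\gamma$ replaces variables by concepts. Its \emph{depth} is the greatest length of a particle in its range.

\medskip\noindent
\textbf{Unification modulo a TBox}\\
\textbf{Input:} a TBox $\T$ and a finite set $\Gamma$ of goal subsumptions $E\goal F$.\\
\textbf{Output:} ``Yes'' if there is a substitution $\gamma$, called a \emph{unifier}, with $\gamma(E)\sqsubseteq_\T\gamma(F)$ for all goal subsumptions, and ``No'' otherwise.
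\medskip

In \flo{} unification, neither the input nor the unifier may use $\bot$. It suffices to consider ground unifiers over $\mathbf C$ and $\R$, as long as these sets contain all constants and roles of the input. Particles with any other symbol can be deleted from a unifier, since in a model of $\T$ we may reinterpret other roles as empty and other concept names as the whole domain. We write $n$ for the size of the input in the form described above, including $\N$ and $\R$.

\begin{definition}[Conjunction depth]\label{d:depth}
The \emph{dependency graph} of $\T$ has the vertex set $\N$. Each axiom $u_1A_1\sqcap\dots\sqcap u_kA_k\sqsubseteq vB$, built-in or not, gives for each $j$ an edge from $A_j$ to $B$ of weight $|u_j|+|v|$. A \emph{conjunctive walk} is a walk whose first edge comes from a conjunctive axiom. The \emph{conjunction depth} $d(\T)$ is the supremum of the total weights of the conjunctive walks, and is $0$ if there are none.
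\end{definition}

Thus $d(\T)$ is finite iff no conjunctive walk reaches a cycle of positive weight. In that case $d(\T)\le n^2$, and it can be computed in polynomial time.

\begin{example}
A TBox without conjunctive axioms has conjunction depth $0$. It may contain axioms such as $A\sqsubseteq\forall r.(A\sqcap\forall s.B)$, $\forall r.B\sqsubseteq\forall s.\bot$ and $\top\sqsubseteq\forall r.A$. Flat \flo{} TBoxes also have conjunction depth $0$. The TBox $\{A\sqsubseteq\forall r.A,\ A\sqcap\forall s.B\sqsubseteq C\}$ has conjunction depth $1$. Each of the axioms $A\sqcap\forall r.B\sqsubseteq B$ and $A\sqcap B\sqsubseteq\bot$ makes the conjunction depth infinite, the second because of the built-in loop at $\bot$.
\end{example}

\begin{theorem}[Main theorem]\label{t:main}
The following statements hold for both \flbot{} and \flo, with the TBox as part of the input.
\begin{enumerate}
\item If $d=d(\T)$ is finite, unifiability modulo $\T$ can be decided in time $2^{\,n^{O(1)}(|\R|+1)^{2d}}$. A unifiable problem then has a unifier whose depth obeys the same bound.
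\item For every fixed $d_0\ge0$, unification modulo TBoxes with $d(\T)\le d_0$ is ExpTime-complete.
\item Unification modulo TBoxes of finite conjunction depth is 2ExpTime-complete.
\end{enumerate}
\end{theorem}

The result of \cite{MM} is the upper bound for \flbot{} and the empty TBox.

\section{Overview of the algorithm}\label{s:overview}

The algorithm has three stages.
\begin{enumerate}
\item Normalization flattens the goal and divides the TBox into two layers. The lower layer may be cyclic but has no conjunctive axioms. The upper layer has all the conjunctive axioms but no recursion through value restrictions.
\item The normalized problem is turned into a game. Eve claims that a particle follows from the value of a variable. Adam picks a goal subsumption with this variable on the right, and Eve must justify the resulting particle from the left-hand side. A unifier exists iff Eve can always answer while keeping the particles bounded in length.
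\item This game is encoded as a pushdown game, which is reduced to a finite parity game and solved.
\end{enumerate}

\section{Normalization}\label{s:norm}

\begin{definition}[Normalized problem]\label{d:norm}
A problem is \emph{normalized with parameter $d$} if the names are divided into \emph{lower} and \emph{upper} ones, and there is a map $\rho:\N\to\{0,\dots,d\}$ that is $0$ on lower names, such that the following hold.
\begin{enumerate}
\item Each axiom is lower or upper. A \emph{lower axiom} has the form $A\sqsubseteq B$, $A\sqsubseteq rB$ or $rA\sqsubseteq B$, with $A,B$ lower. An \emph{upper axiom} has the form $u_1A_1\sqcap\dots\sqcap u_kA_k\sqsubseteq vB$, with $k\ge1$, $B$ upper, and
\begin{equation}\label{e:rank}
\rho(A_j)+|u_j|+|v|\le\rho(B)\qquad\text{for all }j.
\end{equation}
\item In each goal subsumption $E\goal F$, the concept $F$ is an atom and $E$ is a set of atoms containing $\top$. An \emph{atom} is a name, a variable $X$, or a term $rX$.
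\end{enumerate}
\end{definition}

By Lemma~\ref{l:char}, a ground substitution $\gamma$ unifies a normalized problem iff $\gamma(F)\subseteq\cl(\gamma(E))$ for all its goal subsumptions.

\begin{lemma}[Correctness of normalization]\label{l:norm}
A problem with $d=d(\T)<\infty$ can be transformed in polynomial time into a normalized problem with parameter $d$ and the same role names, which is unifiable iff the original one is. A unifier of depth $k$ for the new problem gives one of depth at most $k+n$ for the original.
\end{lemma}

\begin{proof}
Call $B$ upper if some conjunctive walk ends in $B$, and let $\rho(B)$ be the greatest weight of such a walk. All other names are lower. Conjunctive axioms, and axioms whose single premise ends in an upper name, are then upper axioms. The names $\bot$ and $\top$ are lower, since they carry loops of weight $1$. So each built-in axiom is lower or upper.

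Every remaining axiom has the form $uA\sqsubseteq vB$ with $A$ lower. If $B$ is upper, replace it in this axiom by a new lower name $B^\circ$, and add the upper axiom $B^\circ\sqsubseteq B$. Now the axiom is $p\sqsubseteq p'$, with both particles ending in lower names. Put $[A]=A$ for names $A$. For every suffix $rq$ of $p$ or $p'$, add a new lower name $[rq]$ with the axioms $[rq]\sqsubseteq r[q]$ and $r[q]\sqsubseteq[rq]$. Replace $p\sqsubseteq p'$ by $[p]\sqsubseteq[p']$. Finally add the built-in axioms for the new names, and call the result $\T'$.

Since $\T'$ entails $\T$, a unifier modulo $\T$ is a unifier modulo $\T'$. Conversely, let $h$ replace each $[q]$ by $q$ and then each $B^\circ$ by $B$. A model of $\T$ becomes a model of $\T'$ when every new name is interpreted as its image under $h$. Therefore $h$ turns a unifier modulo $\T'$ into one modulo $\T$. It increases the depth by at most $n$.

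To flatten the goal, split its right-hand sides into single conjuncts. As long as there is a conjunct $rq$ with $q$ not a variable, replace it by $rX_q$, where $X_q$ is a new variable associated with $q$, and add $X_q\goal q$ and $q\goal X_q$ if this has not been done before. Only suffixes of the original conjuncts receive variables, so this takes polynomial time. Unifiers of the old goal extend to the new one, and unifiers of the new goal solve the old one. Last, add $\top$ to each left-hand side.
\end{proof}

Until the end of Section~\ref{s:complete} the problem is normalized with parameter $d$. A particle is lower or upper according to the name in which it ends. Let $\lin(S)$ be the closure of $S$ under the lower axioms. These have one premise each, so $\lin(S)$ is the union of the sets $\lin(q)$ for $q\in S$. Also, $p\in\lin(q)$ implies $up\in\lin(uq)$. Put $\cl_0(S)=\lin(S)$. Let $\cl_{i+1}(S)$ consist of $\cl_i(S)$ and all particles derived from it by one application of an upper axiom.

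\begin{lemma}\label{l:layers}
$\cl(S)=\cl_{|\N|}(S)$.
\end{lemma}

\begin{proof}
Upper axioms derive only upper particles, to which no lower axiom applies. Hence $\cl(S)=\bigcup_i\cl_i(S)$. Take a smallest tree that derives a given particle from $\lin(S)$ by upper axioms. Suppose that two nodes on one branch carry particles ending in the same name. By \eqref{e:rank}, all steps between them have $u_j=v=\varepsilon$. So the two particles are equal and the tree can be made smaller. Thus a branch has at most $|\N|$ nodes.
\end{proof}

\begin{lemma}\label{l:cut}
Let $p,q$ be particles, $y\in\R^*$, $r\in\R$ and $A\in\N$.
\begin{enumerate}
\item[(a)] If $yp\in\lin(q)$ and $|q|\le|y|$, there is a name $B$ with $yB\in\lin(q)$ and $p\in\lin(B)$.
\item[(b)] If $p\in\lin(rq)$, then either $p=rp'$ with $p'\in\lin(q)$, or there is a lower axiom $rB\sqsubseteq B'$ with $B\in\lin(q)$ and $p\in\lin(B')$.
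\item[(c)] $rp\in\lin(A)$ iff there is a name $B$ with $rB\in\lin(A)$ and $p\in\lin(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A derivation by lower axioms is a sequence of particles. Consecutive particles differ in length by at most one. The step between them is made under a word whose length is the smaller of their two lengths.

(a) In a derivation of $yp$ from $q$, take the last particle of length $|y|$. All later particles are longer, so the later steps leave the first $|y|$ letters unchanged. The chosen particle is therefore some $yB$, and deleting $y$ from the rest of the derivation gives $p\in\lin(B)$.

(b) The first letter $r$ is unchanged as long as the particles have positive length. If they all do, the first alternative holds. Otherwise the first step to length $0$ leads from some $rB$ to some $B'$, and the second alternative holds.

(c) One direction is (a) with $y=r$ and $q=A$. For the other, $p\in\lin(B)$ gives $rp\in\lin(rB)\subseteq\lin(A)$.
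\end{proof}

\section{The unification game}\label{s:game}

To keep a particle $yp$ short, Eve may replace its end part $p$ by a name $B$ with $p\in\lin(B)$. She then has to defend the stronger particle $yB$. The right choice of $B$ can depend on $y$, whose letters were added later than those of $p$.

\begin{example}
Let $\T=\{A_c\sqsubseteq eA_e\mid c,e\in\{r,s\}\}$ and $\Gamma=\{X\goal rA_r,\ X\goal rX,\ X\goal sX\}$. The substitution $X\mapsto\{rA_r,sA_s\}$ is a unifier. It covers $rsA_s$ by $rA_r$ and $ssA_s$ by $sA_s$. So the same end part $sA_s$ is replaced by $A_r$ in one case and by $A_s$ in the other. No unifier without $\bot$ can put $A_r$ itself into $X$. All particles $s^kA_r$ would then follow from the value of $X$, and none of them follows from other particles without $\bot$. The same holds for $A_s$.
\end{example}

We therefore divide a particle into three parts. The first serves as a lookahead, the second is waiting to be replaced, and the third is the short part on which upper axioms act.

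\begin{definition}[Split]
A \emph{base} is a particle $b$, ending in a name $A$, with $|b|+\rho(A)\le2d$. A \emph{split} is a triple $(y,z,b)$ of two words over $\R$ and such a base, where $yz=\varepsilon$ or $|b|\ge\rho(A)$. It \emph{represents} the particle $yzb$, and its \emph{width} is $|yz|$.
\end{definition}

There are four operations on a split $(y,z,b)$ whose base ends in $A$.
\begin{itemize}
\item \emph{Pushing} $r$ gives $(\varepsilon,\varepsilon,rb)$ if $|b|<\rho(A)$, and $(ry,z,b)$ otherwise. In both cases the result represents $ryzb$.
\item \emph{Popping} $r$ is possible if $yzb$ begins with $r$. It deletes this letter from the component in which it lies.
\item \emph{Rewriting} uses an upper axiom $u_1A_1\sqcap\dots\sqcap u_kA_k\sqsubseteq vA$ such that $vA$ is a suffix of $yzb$, and an index $j$. Since $|v|\le\rho(A)$, the particle $vA$ is a suffix of $b$. This suffix is replaced by $u_jA_j$.
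\item \emph{Cutting} uses a lower name $B$ with $zb\in\lin(B)$, and gives $(\varepsilon,y,B)$.
\end{itemize}
Each result is a split. For rewriting, the new third component $b'$ has length $|b|-|v|+|u_j|$. So \eqref{e:rank} gives $|b'|+\rho(A_j)\le|b|+\rho(A)\le2d$, and if $yz\ne\varepsilon$ it also gives $|b'|\ge\rho(A)-|v|\ge\rho(A_j)$. In the first case of pushing, $|rb|+\rho(A)\le2\rho(A)\le2d$. The other cases are immediate.

The game $G$ is defined in Figure~\ref{f:game}. Besides the initial position it has positions $\langle E,i,\xi\rangle$, $\langle X?,\xi\rangle$ and $\langle X!,\xi\rangle$. Here $E$ is the left-hand side of a goal subsumption, $0\le i\le|\N|$, $X$ is a variable and $\xi$ is a split.

\begin{figure}[ht]
\begin{framed}
\begin{enumerate}
\item[G1.] Initially, Adam chooses a goal subsumption $E\goal A$ with $A$ a name. The play moves to $\langle E,|\N|,(\varepsilon,\varepsilon,A)\rangle$.
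\item[G2.] At $\langle E,i,\xi\rangle$, where $\xi$ represents $p$, Eve does one of the following.
\begin{enumerate}
\item[(a)] If $i>0$, she chooses an upper axiom whose right-hand side is a suffix of $p$. Adam chooses an index $j$. The play moves to $\langle E,i-1,\xi'\rangle$, where $\xi'$ is obtained by rewriting.
\item[(b)] She chooses a name $A\in E$ with $p\in\lin(A)$ and wins.
\item[(c)] She chooses a variable $Y\in E$ and moves to $\langle Y?,\xi\rangle$.
\item[(d)] She chooses $rY\in E$ such that $p$ begins with $r$. She moves to $\langle Y?,\xi'\rangle$, where $\xi'$ is obtained by popping $r$.
\item[(e)] She chooses $rY\in E$ and a lower axiom $rB\sqsubseteq B'$ with $p\in\lin(B')$. She moves to $\langle Y?,(\varepsilon,\varepsilon,B)\rangle$. This move is a \emph{restart}.
\end{enumerate}
\item[G3.] At $\langle X?,\xi\rangle$, Eve moves to $\langle X!,\xi'\rangle$, where $\xi'$ is $\xi$ or is obtained from $\xi$ by one cut.
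\item[G4.] At $\langle X!,\xi\rangle$, Adam chooses a goal subsumption $E\goal X$ or $E\goal rX$. The play moves to $\langle E,|\N|,\xi'\rangle$. In the first case $\xi'=\xi$, and in the second $\xi'$ is obtained by pushing $r$.
\end{enumerate}
\end{framed}
\caption{The unification game}\label{f:game}
\end{figure}

Strategies may depend on the whole play so far. A strategy of Eve is \emph{safe} if no play that follows it reaches a position where it is her turn and she cannot move. It has \emph{width at most $k$} if all splits in these plays do. We shall prove that the problem is unifiable iff Eve has a safe strategy of width at most $k$ for some $k$.

\section{Solving the game}\label{s:solve}

A \emph{pushdown game} has a finite set $Q$ of states, each owned by Eve or Adam, and a finite stack alphabet $\Theta$. The owner of the current state chooses a transition, and the available transitions depend on the state and the top symbol. A transition changes the state and either pushes one symbol, pops one symbol, or keeps the stack. Some transitions that keep the stack are marked as \emph{good}. The play starts in a state $q_0$ with a bottom symbol $\$$, which is never popped.

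Safe strategies are defined as above. A strategy of Eve has \emph{rise at most $k$} if, in every play that follows it, no segment without good transitions ends with a stack more than $k$ symbols higher than at its beginning.

The next lemma is a variant of Walukiewicz's reduction \cite{W}. Conditions on the stack height were handled in \cite{CDT,BSW}, and uniform bounds were studied in \cite{CF}. We prove the version we need. We use the following standard fact \cite{Z}: in a finite parity game with three priorities, the winner has a positional winning strategy and can be determined in polynomial time.

\begin{lemma}\label{l:rise}
Let $M=2|Q||\Theta|4^{|Q|}$. One can decide in time polynomial in $M$ whether Eve has, for some $k$, a safe strategy of rise at most $k$. If she does, she has one of rise at most $M$.
\end{lemma}

\begin{proof}
We define a finite game with the $M$ main positions $(q,a,f,P)$, where $q\in Q$, $a\in\Theta$, $f\in\{0,1\}$ and $P\subseteq Q\times\{0,1\}$. The flag $f$ records whether a good transition has occurred since the top symbol $a$ was pushed. The set $P$ lists the permitted outcomes of popping it. The game starts at $(q_0,\$,0,\emptyset)$. At $(q,a,f,P)$ the owner of $q$ chooses a transition, with target state $q'$, and loses if there is none.
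\begin{itemize}
\item If the transition keeps the stack and is good, the play moves to $(q',a,1,P)$ with priority $2$. If it keeps the stack and is not good, the play moves to $(q',a,f,P)$ with priority $0$.
\item If it pops, the play ends, and Eve wins iff $(q',f)\in P$.
\item If it pushes $a'$, Eve announces a set $P'$. Adam may \emph{enter}, moving to $(q',a',0,P')$ with priority $1$. Or he may \emph{skip} with some $(q'',j)\in P'$, moving to $(q'',a,\max(f,j),P)$ with priority $2j$.
\end{itemize}
Eve wins an infinite play if the greatest priority that occurs infinitely often is even. This game has size polynomial in $M$. It remains to prove two implications.

Suppose that Eve has a safe strategy $\sigma$ of rise at most $k$. While playing the finite game she builds a play of the pushdown game that follows $\sigma$, and she chooses her transitions by $\sigma$. After a push, she considers all continuations that follow $\sigma$ up to the moment when the new symbol is popped. She announces the set of their outcomes $(q'',j)$, where $q''$ is the state reached and $j$ tells whether the continuation contains a good transition. If Adam skips, she appends a continuation with the outcome he chose. She is never stuck, and she wins at a pop by the choice of $P$. In an infinite play, an entered symbol is never popped. If priority $2$ occurs finitely often, the pushdown play has finitely many good transitions, so its stack is bounded. Then Adam enters only finitely often, and Eve wins.

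Conversely, let $\tau$ be a positional winning strategy of Eve in the finite game. In the pushdown game she maintains a \emph{summary}. This is a finite play following $\tau$ that ends with the current state, top symbol and flag, and has one entering move for each stack symbol above $\$$. She chooses her transitions by $\tau$. A transition that keeps the stack extends the summary by the corresponding move, and a push extends it by an entering move. Suppose that a pop leads to $q'$ when the summary ends in $(q,a,f,P)$. Then $(q',f)\in P$, because $\tau$ is winning. Eve replaces the last entering move, and everything after it, by the skip with $(q',f)$.

This strategy is safe. The moves of the summary correspond to consecutive segments of the pushdown play, and a move has priority $2$ iff its segment contains a good transition. Suppose that the stack grows by more than $M$ along a segment without good transitions. The top $M+1$ symbols at its end were all pushed within the segment. So the summary has a suffix with $M+1$ entering moves and no move of priority $2$. Two of these entering moves lead to the same position. This gives a reachable cycle that follows $\tau$ and has greatest priority $1$, which is impossible since $\tau$ is winning.
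\end{proof}

A cut removes letters that are not at the top of the stack, so it is not a pushdown operation as it stands. But the removed letters are never needed again, and they can stay on the stack below a separator.

\begin{lemma}\label{l:encode}
One can construct a pushdown game $G'$ with $n^{O(1)}(|\R|+1)^{2d}$ states and $|\R|+2$ stack symbols, in time polynomial in this bound, with the following properties.
\begin{enumerate}
\item A safe strategy of width at most $k$ in $G$ gives a safe strategy of rise at most $k+2$ in $G'$.
\item A safe strategy of rise at most $k$ in $G'$ gives a safe strategy of width at most $2k$ in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
A position with the split $(y,z,b)$ is encoded by a stack
\[
y\,\#\,z\,\#\,g,
\]
with the top on the left. The word $g$ ends in $\$$ and is never inspected. The base $b$ and the other components of the position are kept in the state. There are at most $|\N|(|\R|+1)^{2d}$ bases. The game begins by pushing $\#\#$.

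Rewriting changes only the state. Pushing $r$ changes the base or pushes $r$ on the stack. Popping $r$ acts on the top symbol if this is a role name. Otherwise the top $\#$ is removed for a moment. If a role name appears, the pop acts on it, and if $\#$ appears, it acts on the base. Then the top $\#$ is put back. If the required letter $r$ is not there, Eve is stuck.

A cut is a good transition followed by pushing $\#$. The new stack $\#\,y\,\#\,(z\#g)$ encodes $(\varepsilon,y,B)$, as required. A restart is a good transition followed by pushing $\#\#$. No other transitions are good.

Cuts and the moves G2(b) and G2(e) have a side condition $xb\in\lin(A)$, where $A$ is a name and $x$ is $z$ or $yz$. Before such a move is carried out, Adam may challenge this condition. Consider the finite automaton on the state set $\N$ with an $r$-transition from $B$ to $B'$ iff $rB'\in\lin(B)$. By Lemma~\ref{l:cut}(c), the condition holds iff some run on $x$ leads from $A$ to a name $B$ with $b\in\lin(B)$. After a challenge, the stack is popped down to the second $\#$, and Eve chooses a run on the letters of $x$ as they are removed. If she completes a run to such a name $B$, the play stops in a state of Adam. Otherwise she is stuck. The facts $rB'\in\lin(B)$ and $b\in\lin(B)$ are computed beforehand. Read from right to left, lower axioms are the rules of a pushdown system, and reachability between two given configurations of such a system is decidable in polynomial time \cite{BEM}.

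The intermediate states store a base and a constant number of items of the input, which gives the bound on the size. Eve survives a challenge iff the side condition is true. So safe strategies in either game give safe strategies in the other that produce the same positions of $G$.

For statement 1, the part $g$ changes only at good transitions. Between them the height of the stack stays between $|g|$ and $|g|+k+2$.

For statement 2, consider a position with $y\ne\varepsilon$ and the last earlier position at which the first component of the split was empty. Between them there is no cut or restart, and $z$ does not change. So the stack grows by $|y|$ along a segment without good transitions, and $|y|\le k$. The component $z$ is always empty or a suffix of an earlier $y$. Hence $|yz|\le2k$.
\end{proof}

The algorithm normalizes its input, constructs $G'$, and applies Lemma~\ref{l:rise}. It returns \emph{success} iff Eve has a safe strategy of bounded rise in $G'$.

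\section{Termination and complexity}\label{s:time}

\begin{theorem}\label{t:time}
On a problem of finite conjunction depth $d$, the algorithm terminates in time $2^{\,n^{O(1)}(|\R|+1)^{2d}}$.
\end{theorem}

\begin{proof}
Normalization takes polynomial time and does not change $\R$. By Lemma~\ref{l:encode}, the number $M$ of Lemma~\ref{l:rise} for the game $G'$ satisfies the stated bound. The construction and solution of the finite game take time polynomial in $M$.
\end{proof}

\section{Soundness}\label{s:sound}

\begin{theorem}\label{t:sound}
If the algorithm returns success, the normalized problem has a unifier of depth at most $2M+2d$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:rise} and~\ref{l:encode}, Eve has a safe strategy of width at most $2M$ in $G$. Call a position \emph{reached} if it occurs in a play that follows this strategy. Define
\[
\gamma(X)=\{\,yzb\mid\langle X!,(y,z,b)\rangle\text{ is reached}\,\}.
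\]
These particles have length at most $2M+2d$. So the sets are finite and $\gamma$ is a substitution.

If $\langle Y?,\xi\rangle$ is reached and $\xi$ represents $p$, then
\begin{equation}\label{e:entry}
p\in\lin(\gamma(Y)).
\end{equation}
Indeed, if Eve does not cut, then $p\in\gamma(Y)$. If she cuts $(y,z,b)$ to $(\varepsilon,y,B)$, then $yB\in\gamma(Y)$, and $zb\in\lin(B)$ gives $p\in\lin(yB)$.

We show by induction on $i$ that if $\langle E,i,\xi\rangle$ is reached and $\xi$ represents $p$, then $p\in\cl(\gamma(E))$. The strategy is safe, so it prescribes one of the moves in G2.
\begin{enumerate}
\item[(a)] Every answer of Adam leads to a reached position. By induction, all premises of an application that derives $p$ are in $\cl(\gamma(E))$.
\item[(b)] Here $p\in\lin(A)$ and $A\in\gamma(E)$.
\item[(c)] By \eqref{e:entry}, $p\in\lin(\gamma(Y))$, and $\gamma(Y)\subseteq\gamma(E)$.
\item[(d)] Here $p=rp'$, and $p'\in\lin(\gamma(Y))$ by \eqref{e:entry}. So $p\in\lin(r\gamma(Y))$, and $r\gamma(Y)\subseteq\gamma(E)$.
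\item[(e)] By \eqref{e:entry}, $B\in\lin(\gamma(Y))$. So $\lin(r\gamma(Y))$ contains $rB$, hence $B'$, and hence $p$.
\end{enumerate}

Let $E\goal F$ be a goal subsumption and $p\in\gamma(F)$. Then some position $\langle E,|\N|,\xi\rangle$ with $\xi$ representing $p$ is reached. This follows from G1 if $F$ is a name, and from G4 and the definition of $\gamma$ if $F$ is $X$ or $rX$. Thus $\gamma(F)\subseteq\cl(\gamma(E))$, and $\gamma$ is a unifier.
\end{proof}

\section{Completeness}\label{s:complete}

\begin{theorem}\label{t:complete}
If the normalized problem has a unifier, the algorithm returns success.
\end{theorem}

\begin{proof}
Let $\gamma$ be a ground unifier, and let $m\ge1$ exceed its depth. By Lemma~\ref{l:encode}, it suffices to give Eve a safe strategy of width at most $2m$ in $G$. Write $p$ for the particle represented by the current split $(y,z,b)$.

\smallskip\noindent\textbf{Invariant.}
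At $\langle E,i,\xi\rangle$ we have $p\in\cl_i(\gamma(E))$. At $\langle X?,\xi\rangle$ and $\langle X!,\xi\rangle$ we have $p\in\lin(\gamma(X))$. Moreover, $|y|\le m$ and $|z|\le m$ at all positions, and $|y|<m$ at $\langle X!,\xi\rangle$.
\smallskip

Move G1 establishes the invariant by Lemma~\ref{l:layers}, because $\gamma$ is a unifier.

In move G4, Adam chooses $E\goal uX$ with $|u|\le1$. From $p\in\lin(\gamma(X))$ we get
\[
up\in\lin(u\gamma(X))\subseteq\cl(\gamma(E))=\cl_{|\N|}(\gamma(E)).
\]
The word $y$ gains at most one letter, so the invariant is preserved.

Consider move G2, which does not lengthen $y$ or $z$. If $p\notin\lin(\gamma(E))$, then $i>0$ and an upper axiom derives $p$ from premises in $\cl_{i-1}(\gamma(E))$. Eve plays (a) with this axiom. Otherwise $p\in\lin(\gamma(D))$ for some atom $D\in E$. If $D$ is a name she plays (b), and if it is a variable she plays (c). If $D=rY$, then $p\in\lin(rq)$ for some $q\in\gamma(Y)$. She plays (d) or (e), according to the alternative given by Lemma~\ref{l:cut}(b). The new particle is then in $\lin(q)$. So the invariant is preserved in all cases.

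In move G3, Eve keeps the split if $|y|<m$. Suppose that $|y|=m$, and take $q\in\gamma(X)$ with $yzb\in\lin(q)$. Since $|q|<|y|$, the derivation has at least one step, so $q$ is a lower particle. Lemma~\ref{l:cut}(a) gives a name $B$ with $yB\in\lin(q)$ and $zb\in\lin(B)$. This name is lower because $q$ is. Eve cuts to $(\varepsilon,y,B)$, which satisfies the invariant.

Thus Eve always has a move, and the width never exceeds $2m$.
\end{proof}

\section{Lower bounds}\label{s:lower}

We first relate the two logics.

\begin{lemma}\label{l:flo}
Unification in \flo{} modulo an \flo{} TBox reduces in polynomial time to unification in \flbot{} modulo the same TBox.
\end{lemma}

\begin{proof}
Take a new variable $Z$. Add $Z\goal X$ for every variable $X$, and add
\[
\Conj_{A\in\mathbf C}A\ \sqcap\ \Conj_{r\in\R}rZ\ \goal\ Z.
\]
An \flo{} unifier extends to the new problem if $Z$ receives all suffixes of the particles in its range. Conversely, let $\gamma$ be an \flbot{} unifier of the new problem. Only built-in axioms mention $\bot$, so a particle ending in $\bot$ can be derived only from such a particle of at most the same length. A shortest such particle in $\gamma(Z)$ would violate the displayed subsumption. Hence $\gamma(Z)$ does not use $\bot$, and neither does any $\gamma(X)$.
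\end{proof}

Conjunctive axioms allow Adam to append a word of his choice to the right end of a particle. We use this word as an address on a tape of exponential length.

\begin{theorem}\label{t:hard}
In both \flbot{} and \flo, unification modulo TBoxes of finite conjunction depth is 2ExpTime-hard.
\end{theorem}

\begin{proof}
\textbf{The machine.}
Consider an alternating machine with a queue of fixed length $2^\ell$ over an alphabet $\Sigma$, where $\ell\ge1$ is given in unary. A pair $(q',a')\in\delta(q,a)$ leads from the configuration $(q,aw)$ to $(q',wa')$. The machine starts in $(q_0,\Box^{2^\ell})$. The accepting configurations form the least set that contains each existential configuration with a successor in the set, and each universal configuration with all successors in the set.

Acceptance is 2ExpTime-hard, because alternating exponential space equals 2ExpTime \cite{CKS}. Indeed, the queue can hold the tape of an alternating Turing machine, with its end and its head marked. A first rotation writes the input, and each further rotation simulates one step, with a constant number of cells buffered in the state.

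\smallskip\noindent\textbf{The TBox.}
The role names are $0,1,\bar0,\bar1$ and the letters of $\Sigma$. The constants are $C_0,\dots,C_\ell$, and the axioms are
\[
\bar0C_i\sqcap\bar1C_i\sqsubseteq C_{i-1}\qquad(1\le i\le\ell).
\]
The conjunction depth is $\ell$. For $x\in\{0,1\}^*$, let $\bar x$ be its barred copy. The particle $wC_0$ follows from the set of all $w\bar xC_\ell$ with $x\in\{0,1\}^\ell$.

\smallskip\noindent\textbf{Histories and tests.}
Let the \emph{block} $[i]$ be the $\ell$-bit representation of $i\bmod2^\ell$. A \emph{history} is a word
\[
h=[t]\,a_t\,[t-1]\cdots a_1\,[0]\qquad(t\ge0,\ a_i\in\Sigma).
\]
It describes the queue after $t$ steps that appended $a_1,\dots,a_t$. The front letter of this queue is $a_{t+1-2^\ell}$ if $t\ge2^\ell$, and $\Box$ otherwise. So it is the letter just before the next block of $h$ that equals the first block, or $\Box$ if there is no such block. A \emph{candidate} is the word $[0]$ or a word $cah$, where $c\in\{0,1\}^\ell$, $a\in\Sigma$ and $h$ is a history.

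For each $a\in\Sigma$ we use a language $L_a$ with the following property. If $g$ is a candidate and $x\in\{0,1\}^\ell$, then $g\bar x\in L_a$ iff both of these conditions hold:
\begin{enumerate}
\item[(i)] if $g$ has a second block, its first block is the successor of the second modulo $2^\ell$;
\item[(ii)] if the first block is $x$, then the next block equal to $x$ is preceded by $a$, or there is no such block and $a=\Box$.
\end{enumerate}
Consequently, for every candidate $g$,
\begin{equation}\label{e:test}
g\bar x\in L_a\text{ for all }x\in\{0,1\}^\ell\iff g\text{ is a history with front letter }a.
\end{equation}

Such languages are recognized by alternating finite automata of polynomial size. The tests ``the $i$-th letter of the remaining input is $e$'' and ``its $i$-th barred letter is $e$'', for $i\le2\ell+1$, need $O(\ell)$ states each. Condition (i) is a positive Boolean combination of these tests of polynomial size. So are equality and inequality of the current block with $x$. For (ii), the automaton passes over the blocks, verifying inequality with $x$ at each, until it verifies equality or reaches $\bar x$.

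We present these automata by one system with polynomially many states $s$, among them a state $a$ for each $a\in\Sigma$. Each state has one equation of a form shown below, and every cycle of references passes through an equation of the third form. We take a variable $V_s$ for each state and translate the equations into goal subsumptions:
\[
\begin{array}{ll}
L_s=\bigcup_{s'\in S}L_{s'} & \Conj_{s'\in S}V_{s'}\goal V_s,\\[6pt]
L_s=\bigcap_{s'\in S}L_{s'}\quad(S\ne\emptyset)\qquad & V_{s'}\goal V_s\text{ for each }s'\in S,\\[3pt]
L_s=rL_{s'} & rV_{s'}\goal V_s,\\[3pt]
L_s=\{\varepsilon\} & C_\ell\goal V_s.
\end{array}
\]

\smallskip\noindent\textbf{The rest of the goal.}
The \emph{run variables} are $X_q$, $X_{q,a}$, $W_{q,a}$, $Y_{q,j}$ and $Y^e_{q,j}$, for machine states $q$, $a\in\Sigma$, $1\le j\le\ell$ and $e\in\{0,1\}$. We write $Y_{q,0}$ for $X_q$, and add the following subsumptions.
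\begin{enumerate}
\item[H1.] $X_{q_0}\goal[0]C_0$.
\item[H2.] $\Conj_{a\in\Sigma}X_{q,a}\goal X_q$.
\item[H3.] $V_a\goal X_{q,a}$.
\item[H4.] If $q$ is universal, $W_{q',a'}\goal X_{q,a}$ for each $(q',a')\in\delta(q,a)$. If $q$ is existential, the single subsumption $\Conj_{(q',a')\in\delta(q,a)}W_{q',a'}\goal X_{q,a}$.
\item[H5.] $Y_{q,\ell}\goal aW_{q,a}$, \ $Y^0_{q,j}\sqcap Y^1_{q,j}\goal Y_{q,j}$, \ and $Y_{q,j-1}\goal eY^e_{q,j}$.
\item[H6.] $C_0\sqcap\Conj_{r\in\R}rZ\goal Z$, and $Z\goal U$ for every run variable $U$.
\end{enumerate}

\smallskip\noindent\textbf{From acceptance to a unifier.}
Fix a finite accepting computation tree. For a node with state $q$, history $h$ and front letter $a$, put $hC_0$ into $X_q$ and $X_{q,a}$. Suppose that it has a child, obtained by $(q',a')$, with the history $e_1\dots e_\ell a'h$. Put $hC_0$ into $W_{q',a'}$, and put $e_{j+1}\dots e_\ell a'hC_0$ into $Y_{q',j}$ and $Y^{e_j}_{q',j}$ for $1\le j\le\ell$. Give $Z$ all suffixes of these particles. Give $V_s$ all $vC_\ell$ such that $v\in L_s$ and $v$ is a suffix of some $h\bar x$, where $h$ occurs in the tree and $x\in\{0,1\}^\ell$. Then H3 holds by \eqref{e:test} and the axioms. All other subsumptions hold as inclusions between sets of particles. This unifier does not use $\bot$.

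\smallskip\noindent\textbf{From a unifier to acceptance.}
Let $\gamma$ be a ground \flbot{} unifier, with the particles ending in $\top$ deleted. Suppose that some particle of $\gamma(Z)$ ends in a name from the list $\bot,C_\ell,\dots,C_1$, and let $A$ be the first such name in the list. The left-hand side of the first subsumption in H6 then contains no earlier name. So every particle ending in $A$ in its closure is at least as long as some such particle in $\bigcup_r r\gamma(Z)$. A shortest particle of $\gamma(Z)$ ending in $A$ is therefore not in the closure, a contradiction.

Thus all particles of $\gamma(Z)$ end in $C_0$. No axiom has such a premise, so by H6 the same holds for the run variables. It follows that H1, H2, H4 and H5 hold as inclusions between sets of particles.

Let $\eta$ replace each $C_i$ by $\{\bar xC_\ell\mid x\in\{0,1\}^{\ell-i}\}$. It turns the axioms into tautologies, so $C\sqsubseteq_\T D$ implies $\eta(C)\sqsubseteq_\emptyset\eta(D)$. Hence $\gamma'=\eta\circ\gamma$ solves H3 and the subsumptions for the $V_s$ modulo the empty TBox.

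We claim that every $p\in\gamma'(V_s)$ lies in $L_sC_\ell$. We use induction on $|p|$ and, within it, induction along the references of the first two forms. By Lemma~\ref{l:char}, the left-hand side of each subsumption for $V_s$ contains, under $\gamma'$, either $p$ or a particle ending in $\bot$ of length at most $|p|$. The induction hypothesis excludes the second case. In the first case it yields the claim, by the equation for $L_s$.

By H2, H3 and \eqref{e:test} we obtain the following fact. If $g$ is a candidate and $gC_0\in\gamma(X_q)$, then $g$ is a history and $gC_0\in\gamma(X_{q,a})$ for its front letter $a$.

Finally, let $h$ be a history with $hC_0\in\gamma(X_q)$. We show that $q$ and the queue described by $h$ form an accepting configuration. Since $\gamma$ has finite depth, we may use downward induction on $|h|$. Let $a$ be the front letter of $h$. By the fact and H4, $hC_0\in\gamma(W_{q',a'})$ for all $(q',a')\in\delta(q,a)$ if $q$ is universal, and for some such pair if $q$ is existential. For each of these pairs, H5 gives a block $c$ with $ca'hC_0\in\gamma(X_{q'})$. By the fact, $ca'h$ is a history, so the corresponding successor is accepting by induction. Hence our configuration is accepting. By H1, this applies to the initial configuration.
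\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For \flbot, statement 1 follows from Lemma~\ref{l:norm} and Theorems~\ref{t:time}--\ref{t:complete}. Lemma~\ref{l:flo} and its proof carry it over to \flo. The bound is exponential if $d\le d_0$. It is doubly exponential for all finite $d$, because $d\le n^2$.

Unification in \flo{} is ExpTime-hard for the empty TBox \cite{BN}. So is unification in \flbot, by \cite{BF} or by Lemma~\ref{l:flo}. This completes statement 2, and Theorem~\ref{t:hard} completes statement 3.
\end{proof}

\section{Conclusions}\label{s:end}

The ExpTime bound of \cite{MM} for unification in \flbot{} remains true modulo TBoxes of bounded conjunction depth. In particular, it holds modulo arbitrary cyclic axioms without conjunction on the left-hand side. If the conjunction depth is finite but not bounded, the problem is still decidable, and its complexity rises by one exponential.

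Finite conjunction depth keeps all reasoning with conjunctions within a bounded distance of the right end of a particle, where it can be stored in a finite state. Our method does not apply when a conjunctive axiom leads to a recursion through value restrictions, and this includes disjointness axioms $A\sqcap B\sqsubseteq\bot$.

The proof of Theorem~\ref{t:sound} reads a unifier off a winning strategy. An implementation could therefore use an existing parity game solver both to decide unifiability and to produce the definitions that a unifier proposes.

\end{document}
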